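\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ci}{C_{\mathrm{inv}}}
\newcommand{\Cr}{C_{\mathrm{rand}}}
\allowdisplaybreaks

\begin{document}
\title{Private Sequential Computation of Nonlinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a user who asks $N$ servers to evaluate a composition of $K$ public functions, one function evaluation per query, and who wants the order of composition to stay secret. Tahmasebi and Maddah-Ali posed this problem and showed that, for linear functions, two non-colluding servers and fewer than $2K$ queries per input suffice. We study polynomial functions of degree $d\ge2$ in their regime, where the dimension grows while the number of queries is fixed, and we find a phase transition at $N=d+1$.

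Suppose that the functions are invertible and the servers do not collude. If $N>d$ and the field has at least $2N$ elements, the optimal number of queries per input is $\big(d+1/\lfloor\frac{N-1}{d}\rfloor\big)K+O(1)$ as $K\to\infty$. If $2\le N\le d$, it is $(K!)^{1/N+o(1)}$. In the second case we determine it up to a factor $1+O(1/K)$, and to this accuracy it is the same as for arbitrary bijections. The lower bounds cover all adaptive and nonlinear schemes. They hold already for invertible maps with a single nonlinear coordinate, and also for uniformly random polynomial maps. When $T$ servers may collude, and under the same condition on the field, the transition moves to $N=dT+1$. Above it, we find the limiting capacity whenever $d$ divides $N-1$.
\end{abstract}

\section{Introduction}

Many computations are assembled from public building blocks, and the valuable secret is how the blocks are put together. Tahmasebi and Maddah-Ali \cite{TM19} formalized this as \emph{private function computation}. Each of $N$ servers can evaluate $K$ basic functions on request. In the sequential version, a user wants their composition, in a secret order, on many inputs. The capacity $C$ is the largest possible ratio of useful evaluations to queries.

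Although the question was raised for general functions, the results of \cite{TM19} concern invertible matrices, for which $(1-\frac1N)/(1-\frac1{\max(K,N)})\le C\le1$. The sequel \cite{TM20} allows collusion and linear combinations of compositions, again for matrices and again with the upper bound $C\le1$. These schemes remove a mask through the identity $F(W)=F(W+Z)-F(Z)$. They give no indication of what privacy costs when the building blocks are nonlinear, as the layers of a neural network or the rounds of a cipher are.

Two neighboring lines of work treat nonlinear functions. In \emph{private computation} \cite{SJ19,MM}, which grew out of private information retrieval \cite{SJ17}, the user hides which function of stored data it wants, and polynomial demands are studied in \cite{RK}. There the servers hold the data and return coded answers, and the cost is the download.

The second line hides the \emph{argument} of a public polynomial. Beaver and Feigenbaum \cite{BF} do this by restricting the polynomial to a random line. Packed secret sharing \cite{FY} and Lagrange coded computing \cite{LCC} handle several arguments at once. The latter is shown in \cite{LCC} to be optimal among linear encodings that give one point to each server. Barkol, Ishai and Weinreb \cite{BIW} proved that $T$-private secret sharing can support local multiplication of $d$ secrets only if $N>dT$. These converses do not apply to our problem. A user who hides only the order may reveal intermediate values, add dummy computations, and send many adaptive queries to each server. Indeed, when $K\le N$, rate one is achievable for bijections of any degree.

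In this paper, we determine the asymptotic cost of hiding a long composition of invertible polynomial maps of degree $d\ge2$ from non-colluding servers. If $N>d$ and the field has at least $2N$ elements, then
\[
\lim_{K\to\infty}C=\frac{p}{dp+1},\qquad\text{where } p=\Big\lfloor\frac{N-1}{d}\Big\rfloor .
\]
If $2\le N\le d$, the capacity collapses to $(K!)^{-1/N+o(1)}$, and we find it including the leading constant. For example, with two servers, one quadratic coordinate in each basic function raises the cost per input from less than $2K$ to $(K!)^{1/2+o(1)}$. We also locate the transition for colluding servers.

The main work is in the converse, which has three steps. First, correctness forces every intermediate value to be determined by interpolation from the queries, whatever the scheme does. Second, privacy of the order limits how much of the computation can lie in the span of one server's queries, because the server must also be shown the same pattern for other orders. Third, a sharp inequality for point configurations turns these two facts into a query count. For achievability, we combine Lagrange coding with the schedule of \cite{TM19} when $N>d$. When $N\le d$, we give a new scheme based on correlated random trees of dummy computations.

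Section~\ref{s:model} sets up the model and Section~\ref{s:main} states the results. Section~\ref{s:ex} gives two examples. The schemes are described in Section~\ref{s:schemes} and analyzed in Section~\ref{s:ach}. Section~\ref{s:conv} proves the converses, and Section~\ref{s:end} lists what remains open.

\emph{Notation: We write $[a:b]=\{a,\dots,b\}$ and $(K)_h=K!/(K-h)!$. The field $\F$ is finite, of size $q$. For a word $w=w_1\cdots w_h$ over $[1:K]$, we put $F_w=F_{w_h}\circ\cdots\circ F_{w_1}$. Subspaces are called independent if their sum is direct. A form is a homogeneous polynomial, so a form of degree $d$ in $y$ is a linear function of $y^{\otimes d}$.}

\section{Problem Statement}\label{s:model}

We use the model of \cite{TM19}, with a larger class of functions. A \emph{library} consists of maps $F_1,\dots,F_K:\F^L\to\F^L$. It has degree at most $d$ if every coordinate of every map is a polynomial of total degree at most $d$. The $N$ servers know the library, while the user has access to it only through queries.

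The user holds uniform inputs $W_1,\dots,W_M\in\F^L$, a uniform permutation $\Sigma$ of $[1:K]$, and private randomness. These are independent of each other and of the library. The user wants $F_{\Sigma_K}\circ\cdots\circ F_{\Sigma_1}(W_m)$ for every $m$.

A scheme makes $D$ queries. A query $(n,x,k)$ goes to server $n$, which returns $F_k(x)$. Each query, and the final estimate, may be any function of what the user knows at that time. Let $\widetilde Q_n$ be the ordered list of queries received by server $n$. As in \cite{TM19}, a server does not see how its list is interleaved with the others. For a set $\cT$ of servers, put $\widetilde Q_\cT=(\widetilde Q_n)_{n\in\cT}$. Up to $T$ servers may collude, where $1\le T<N$.

\begin{definition}
The rate $KM/D$ is \emph{achievable} if there are schemes with $M$ inputs and $D$ queries, one for each $L$, with the following properties.
\begin{itemize}
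\item $[$Correctness$]$ The probability of a wrong estimate tends to zero as $L\to\infty$.
\item $[$Privacy$]$ For all $L$ and all $|\cT|\le T$, we have $I(\widetilde Q_\cT,F_{1:K};\Sigma)=0$.
\end{itemize}
The \emph{capacity} is the supremum of the achievable rates.
\end{definition}

A scheme can be repeated on disjoint batches of inputs, so this agrees with the limit $M\to\infty$ used in \cite{TM19}. The quantity $K/C$ is the optimal number of queries per input.

A uniformly random polynomial map need not be invertible. We therefore treat the two features of the library in \cite{TM19}, invertibility and uniformity, separately.

\begin{definition}
In the \emph{invertible model}, the schemes must be private for every library of bijections of degree at most $d$, and the error probability must vanish uniformly over these libraries. The capacity is denoted by $\Ci$. The value $d=\infty$ stands for arbitrary bijections.

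In the \emph{random model}, $d$ is finite and all coefficients of the polynomials are independent and uniform. The capacity is denoted by $\Cr$.
\end{definition}

\section{Main Results}\label{s:main}

In this section $N$, $T$ and $d\ge2$ are fixed, and asymptotic notation refers to $K\to\infty$. When $N>d$, put
\[
p=\Big\lfloor\frac{N-1}{d}\Big\rfloor,\qquad \gamma=d+\frac1p .
\]

\begin{theorem}\label{t:above}
Let $T=1$, $K\ge N>d$ and $q\ge2N$. Then
\begin{align}
\gamma(K-N)-\gamma^2\ \le\ &K/\Ci\ \le\ \gamma(K-N)+N,\label{e:inv}\\
\gamma K-\gamma(\gamma+4)N\ \le\ &K/\Cr\ \le\ \gamma K.\label{e:rand}
\end{align}
In particular, both capacities tend to $p/(dp+1)$.
\end{theorem}

\begin{theorem}\label{t:below}
Let $T=1$ and $2\le N\le d\le\infty$. Put $\ell=\lceil K/N\rceil$ and $b=N\ell-K+1$. Over every finite field,
\begin{equation}\label{e:below}
\frac K{\Ci}=\Big(1+O\Big(\frac1K\Big)\Big)\,\frac{K!}{b\,(K-\ell)!},
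\end{equation}
where the implied constant depends only on $N$. For finite $d$, the lower bound in \eqref{e:below} also holds for $K/\Cr$.
\end{theorem}

\begin{theorem}\label{t:coll}
Let $1\le T<N$, let $d$ be finite, and let $C$ be either $\Ci$ or $\Cr$.
\begin{itemize}
\item[(a)] If $N>dT$ and $q\ge2N$, then
\[
\frac{p-T+1}{dp+1}\ \le\ C\ \le\ \frac{N-dT+d-1}{dN}+O\Big(\frac1K\Big).
\]
The two fractions are equal whenever $d$ divides $N-1$.
\item[(b)] If $N\le dT$, then $C\le(K!)^{-1/\lceil N/T\rceil+o(1)}$.
\end{itemize}
\end{theorem}

\begin{remark}
The limiting capacity is a staircase in $N$. For quadratic functions it is $0$ with two servers, $1/3$ with three or four, and $2/5$ with five or six. No scheme gains anything from a fourth server in the limit, however it spreads its queries. Substituting $d=1$ in the upper bound of \eqref{e:inv} gives $N(K-1)/(N-1)$, which is the cost of the scheme of \cite{TM19}.
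\end{remark}

\begin{remark}
Formula \eqref{e:below} does not involve $d$. Once the degree reaches the number of servers, the polynomial structure does not even improve the leading constant.
\end{remark}

\begin{remark}
The condition $q\ge2N$ is used only for achievability. In the invertible model, the converses use a single distribution, under which all coordinates of $F_k$ but one are linear. As in \cite{TM19}, they concern schemes whose number of queries does not grow with $L$.
\end{remark}

\section{Motivation and Examples}\label{s:ex}

\begin{example}[$d=2$, with three servers and with two]
In characteristic greater than three, the vectors $y+Z$, $y+2Z$ and $y+3Z$ are each uniform when $Z$ is uniform. Every quadratic map satisfies
\[
F(y)=3F(y+Z)-3F(y+2Z)+F(y+3Z).
\]
Thus three servers can carry out one step of the composition while each sees only noise.

Now take two servers, and suppose that $y$ lies in neither of the two spans of their queries to $F$. A product of two linear forms then vanishes on all these queries but not at $y$. Adding it to a coordinate of $F$ changes $F(y)$ and changes no answer. This suggests that every intermediate value must be exposed to some server. One server then holds two values that are about $K/2$ steps apart, and it can test which word leads from the first to the second. To keep that word secret, the user must make many other words pass the same test.
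\end{example}

\begin{example}[$K=4$ and $N=2$, arbitrary bijections]
The user assigns the two halves of $\Sigma$ to the two servers at random. For each server it draws a random letter from that server's half, which we call the server's \emph{ticket}. Starting from the current intermediate value, the server evaluates the four words of length one and the six words of two distinct letters that contain its ticket. One of these words is its half of $\Sigma$.

Each server sees a uniform starting point and a uniform ticket, so the scheme is private. It uses $20$ queries, whereas evaluating all words of at most two distinct letters at both servers takes $32$. The saving is possible because the pair of tickets depends on $\Sigma$ although each ticket alone does not.
\end{example}

\section{The Achievable Schemes}\label{s:schemes}

\subsection{The Masking Scheme}

Assume $N>dT$ and $q\ge2N$, and let $\mu=p-T+1\ge1$. Fix distinct elements $\beta_1,\dots,\beta_\mu$ and $\alpha_1,\dots,\alpha_{dp+1}$ of $\F$.

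A \emph{masked step} applies $F_k$ to vectors $y_1,\dots,y_\mu$ by Lagrange coding \cite{LCC}. The user draws a polynomial $\phi$ with coefficients in $\F^L$, uniformly subject to $\deg\phi\le p$ and $\phi(\beta_i)=y_i$ for all $i$. It then makes the query $(n,\phi(\alpha_n),k)$ for each $n\le dp+1$.

We arrange the steps by the block schedule of \cite{TM19}. Split $M=\mu M'$ inputs into $M'$ batches, and let $\pi=\Sigma^{-1}$. In block $t\in[1:M'+K-1]$, the user goes through $k=1,\dots,K$ and applies $F_k$ to the current values of batch $t-\pi_k+1$. If there is no such batch, it uses new uniform vectors.

In the invertible model with $T=1$ and $K\ge N$, we make one change, also taken from \cite{TM19}. For $k\le N$, the $p$ arguments of $F_k$ are sent unmasked to server $k$.

\subsection{The Tree Scheme}

Assume $T=1$ and $K\ge N^2$, and let the library consist of arbitrary bijections. Take $\ell$ and $b$ as in Theorem~\ref{t:below}, and put
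\[
s=N-b+1,\qquad f=\lfloor K/(Nb)\rfloor .
\]
Then $1\le b\le N$, $fb\le\ell$ and $K=s\ell+(b-1)(\ell-1)$.

\paragraph{Trees.} In this subsection, words have distinct letters. A ticket is an element of $[1:K]\cup\{*\}$. The tree of a ticket $\theta\in[1:K]$ contains all nonempty words of length less than $\ell$, and the words of length $\ell$ that have $\theta$ in one of the positions $b,2b,\dots,fb$. The tree of $*$ contains all nonempty words of length at most $\ell$.

To evaluate a tree at a root $y$, the user goes through its words by length and then lexicographically. For the word $wk$, it asks for $F_k$ at the known point $F_w(y)$.

\paragraph{Intervals.} For $i\in[0:b-1]$, partition $i$ cuts $[1:K]$ into $i$ \emph{short} intervals of length $\ell-1$, then $s$ \emph{long} intervals of length $\ell$, and then $b-1-i$ short intervals. Its long intervals are
\[
J_{i,r}=(i+r)\ell-i+[1:\ell],\qquad r\in[0:s-1].
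\]
Inside $J_{i,r}$ we mark the set $E_{i,r}=(i+r)\ell-i+\{b,2b,\dots,fb\}$. These $sb$ sets are disjoint. Indeed, an element of $E_{i,r}$ equals $(i+r)\ell+h$ with $h\in[1:\ell]$ and $h\equiv-i\pmod b$, and this determines $i$ and $r$.

\paragraph{Roles.} We define a joint law for a \emph{position} $t$ and a \emph{role}. With probability $\eta$, let $t=*$ and let the role be a uniform pair $(i,r)$. Otherwise, let $t$ be uniform on $[1:K]$. The role is then $(i,r)$ if $t\in E_{i,r}$, and it is ``short'' if $t$ is unmarked. We choose $\eta$ so that
\[
(1-\eta)\Big(1-\frac{sbf}{K}\Big)=1-\frac sN .
\]
If $s=N$, then $sbf=K$ and we take $\eta=0$. If $s<N$, then $0\le\frac sN-\frac{sbf}K\le\frac{N^2}K$ and $1-\frac{sbf}K\ge\frac1N$, so $0\le\eta\le N^3/K$. In both cases, ``short'' has probability $1-s/N$ and each pair $(i,r)$ has probability $1/(Nb)$.

\paragraph{One input.} The user draws a \emph{plan}, independently of $\Sigma$ and the inputs. It picks one of the $b$ partitions uniformly, and matches its $N$ intervals to the servers uniformly. A server has role $(i,r)$ if it gets $J_{i,r}$, and ``short'' otherwise. This role has the distribution just described. The user then draws a position $t_n$ for server $n$ from the conditional law given its role.

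The ticket of server $n$ is $\Sigma_{t_n}$, or $*$ if $t_n=*$. The user treats the intervals from left to right. For each one, the assigned server evaluates the tree of its ticket at the current intermediate value.

\paragraph{Many inputs.} All plans have rational probabilities. Let $M$ be a multiple of their common denominator. The user makes a list of $M$ plans in exactly these proportions, shuffles it uniformly, and processes the inputs in turn with these plans.

\section{Achievability Proofs}\label{s:ach}

\subsection{Correctness, Privacy and Rate of the Masking Scheme}

The polynomial $F_k\circ\phi$ has degree at most $dp$. The $dp+1$ answers therefore determine it, and with it each $F_k(y_i)$. Batch $m$ undergoes its $j$th step in block $m+j-1$, so every argument is available when it is needed. This proves correctness.

The sequence of servers and function indices is fixed. Condition on the library, $\Sigma$, the inputs and the dummy vectors, which determine the arguments of all steps. A polynomial of degree at most $p$ is freely specified by $p+1=\mu+T$ values. Hence the masked vectors seen by any $T$ servers are independent and uniform.

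In the modified scheme, server $k$ also sees dummy vectors and one unmasked intermediate value of each input. Given the library and $\Sigma$, these are independent and uniform, because the functions are bijections. Both versions are therefore private.

As $M'\to\infty$, the number of queries per input tends to $K(dp+1)/\mu$. For the modified scheme it tends to $N+(K-N)(dp+1)/p$. This proves the achievability parts of Theorems~\ref{t:above} and~\ref{t:coll}.

\subsection{Correctness, Privacy and Rate of the Tree Scheme}

Every tree contains the subword of $\Sigma$ on a short interval. A server with interval $J_{i,r}$ has $t_n\in E_{i,r}\cup\{*\}$, so its tree contains the subword on $J_{i,r}$. Thus the user always obtains the next intermediate value.

Fix the library and $\Sigma$. In the list of plans, $t_n$ takes all values in $[1:K]$ equally often. So the tickets of server $n$ are a uniform arrangement of a multiset that does not depend on $\Sigma$. In particular, $D$ is deterministic. Given the plans, the roots of server $n$ are bijective images of distinct inputs, so they are independent and uniform. The list $\widetilde Q_n$ is a function of the tickets, the roots and the library. This proves privacy.

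A tree has at most $2(K)_{\ell-1}\le4(K)_\ell/K$ words of length less than $\ell$. A ticket other than $*$ adds $(f/K)(K)_\ell\le(K)_\ell/(Nb)$ words of length $\ell$. Therefore
\[
\frac DM\le N\Big(\frac4K+\frac1{Nb}+\eta\Big)(K)_\ell=\Big(1+O\Big(\frac1K\Big)\Big)\frac{(K)_\ell}{b},
\]
which is the achievability part of Theorem~\ref{t:below}.

\section{Converse Proofs}\label{s:conv}

Fix a correct and private sequence of schemes with $M$ inputs and $D$ queries. In the lemmas below, asymptotic notation refers to $L\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. All the dimensions that we average are bounded independently of $L$, so exceptional events change expectations by $o(1)$.

\subsection{Preliminaries}

We may assume that $d$ is finite, since a scheme for arbitrary bijections works for those of degree $N$. We use two random libraries. In each, a point $x\in\F^L$ has an associated \emph{barred} vector $\bar x$.
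\begin{itemize}
\item[(H)] Write $x=(u,v)\in\F^{L-1}\times\F$ and let
\[
F_k(u,v)=\big(G_ku,\ v+P_k(u)\big).
\]
The $G_k$ are uniform invertible matrices and the $P_k$ are uniform forms of degree $d$, all independent. Put $\bar x=u$ and $\delta=1$.
\item[(R)] Take the library of the random model. Put $\bar x=(1,x)$ and $\delta=d$.
\end{itemize}
The maps in (H) are bijections, so a scheme for the invertible model is correct and private for (H). In both cases
\[
\overline{F_k(x)}=G_k\,\bar x^{\otimes\delta}
\]
for a linear map $G_k$. In (R), the first row of $G_k$ selects the constant monomial and the other rows are uniform. Also in (R), a linear relation among tensors $\bar x^{\otimes d}$ implies the same relation among the vectors $\bar x$. To see this, take the first coordinate in $d-1$ of the factors.

A query $x$ to $F_k$ is \emph{fresh} if $\bar x^{\otimes\delta}$ is outside the span of the corresponding tensors of the earlier queries to $F_k$. We expose the library one answer at a time. This is a standard method; see \cite{EPS} for its use with words in random matrices.

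\begin{lemma}\label{l:fresh}
Consider any procedure that has the user's initial information and makes $O(1)$ adaptive queries. Let $\cI_k$ be the span of $\bar x^{\otimes\delta}$ over its queries to $F_k$, and let $O_k=G_k\cI_k$. Then w.h.p.:
\begin{itemize}
\item[(a)] The $\overline W_m$ are linearly independent, and the barred answer to each fresh query is outside the span of the barred inputs and of all barred queries and answers that precede it.
\item[(b)] Each $G_k$ is injective on $\cI_k$, and $O_1,\dots,O_K$ are independent.
\end{itemize}
\end{lemma}

\begin{proof}
Given the past, the random maps remain independent, and each is uniform subject to the values already observed. The barred answer to a fresh query is thus uniform on a set of at least $q^{L-1}-O(1)$ vectors. The span that it must avoid has $O(1)$ elements. The same estimate applies to the inputs, and a union bound gives (a). The fresh queries to $F_k$ give a basis of $\cI_k$, and by (a) the images of all these bases are jointly independent. This is (b).
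\end{proof}

For $j\in[1:K+1]$, let $x_{j,m}$ be the barred vector of $F_{\Sigma_{j-1}}\circ\cdots\circ F_{\Sigma_1}(W_m)$. Let $X_j$ be the span of $x_{j,1},\dots,x_{j,M}$.

\begin{lemma}\label{l:interp}
W.h.p., the $(K+1)M$ vectors $x_{j,m}$ are linearly independent, and for all $j\le K$ and all $m$,
\begin{equation}\label{e:interp}
x_{j,m}^{\otimes d}\in\operatorname{span}\{\bar x^{\otimes d}:\text{the scheme queries }F_{\Sigma_j}\text{ at }x\}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:fresh} to the procedure that evaluates the composition directly, level by level. Each function is used at one level only, and tensor powers of independent vectors are independent. By induction, every query is fresh and the $x_{j,m}$ are independent.

To prove \eqref{e:interp} in (H), condition on the user's initial information, the transcript and $G_{1:K}$. This fixes the $x_{j,m}$ and the user's estimate. The $P_k$ remain independent and uniform subject to their values at the queries. The last coordinate of the $m$th result is the last coordinate of $W_m$ plus $\sum_jP_{\Sigma_j}(x_{j,m})$. If \eqref{e:interp} fails for $(j,m)$, the $j$th term is uniform and independent of the others. The user then errs with probability at least $1-1/q$. By correctness, such a failure has probability $o(1)$.

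In (R), fix $m$. After the user has produced its estimate, continue with the $K$ queries that evaluate the composition at $W_m$. Condition \eqref{e:interp} fails for $(j,m)$ exactly when the $j$th of them is fresh. On the event of Lemma~\ref{l:fresh}, the barred answer to a fresh query is outside the span of all earlier barred queries, so the next query is fresh too. A failure therefore makes the last query fresh. The answer to a fresh query is uniform given the past, and equals the estimate with probability $q^{-L}$. Correctness again gives the claim.
\end{proof}

\subsection{Consequences of Privacy}

Fix a set $\cT$ of at most $T$ servers, and let $D_\cT$ be the number of queries that it receives. Let $V_{\cT,k}$ be the span of its barred queries to $F_k$, and let $V_\cT=\sum_kV_{\cT,k}$. For a word $w$, define
\[
S_w=\operatorname{span}\big\{\overline{F_w(x)}:\ \bar x\in V_\cT\big\}.
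\]
Let $\widehat S_a$ be the sum of the $S_w$ over all words of length at most $K$ that end in the letter $a$. All these spaces are functions of $(\widetilde Q_\cT,F_{1:K})$. By privacy, their joint law is the same for every value of $\Sigma$.

\begin{lemma}\label{l:words}
W.h.p., the subspaces $\widehat S_1,\dots,\widehat S_K$ are independent. Moreover, for each $h\le K$, the subspaces $S_w$ with $|w|=h$ are independent.
\end{lemma}

\begin{proof}
At most $q^{D+1}$ points $x$ satisfy $\bar x\in V_\cT$. Extend the scheme by evaluating every word of length at most $K$ at each of them, and apply Lemma~\ref{l:fresh}(b) to the extended procedure. The first claim follows from $\widehat S_a\subseteq O_a$.

The second claim is trivial for $h=0$. Suppose that it holds for some $h<K$. Then the spaces $S_w^{\otimes\delta}$ with $|w|=h$ are independent, and
\[
S_{wa}\subseteq G_a\big(S_w^{\otimes\delta}\cap\cI_a\big).
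\]
Since $G_a$ is injective on $\cI_a$ and the $O_a$ are independent, the claim holds for $h+1$.
\end{proof}

The next lemma shows that exposing two distant values of one computation is expensive.

\begin{lemma}\label{l:window}
For $1\le i<j\le K$,
\[
\E\,\big|\{m:\ x_{i,m}\in V_{\cT,\Sigma_i}\text{ and }x_{j,m}\in V_{\cT,\Sigma_j}\}\big|\ \le\ \frac{\E D_\cT}{(K)_{j-i+1}}+o(1).
\]
\end{lemma}

\begin{proof}
Let $\rho(w,k)=\dim(S_w\cap V_{\cT,k})$. By Lemma~\ref{l:words}, w.h.p.
\[
\sum_k\sum_{|w|=j-i}\rho(w,k)\le\sum_k\dim V_{\cT,k}\le D_\cT .
\]
When the $x_{j,m}$ are independent, the count in the lemma is at most $\rho(\Sigma_i\cdots\Sigma_{j-1},\Sigma_j)$. The argument of $\rho$ is uniform over $(K)_{j-i+1}$ values, and by privacy it is independent of the array $\rho$. Taking expectations proves the lemma.
\end{proof}

We now show that a scheme of constant rate must hide almost all of its intermediate values, even though it is only required to hide their order.

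\begin{lemma}\label{l:overlap}
Let $\Delta_\cT=\sum_{j=1}^K\dim(V_{\cT,\Sigma_j}\cap X_j)$. Then
\[
\E\Delta_\cT\le M+\frac{\E D_\cT}{K}+o(1)\quad\text{in (H)},\qquad
\E\Delta_\cT\le4M+\frac DK+o(1)\quad\text{in (R)}.
\]
\end{lemma}

\begin{proof}[Proof for (H)]
Work on the events of Lemmas~\ref{l:interp} and~\ref{l:words}. Put $\rho_{ak}=\dim(\widehat S_a\cap V_{\cT,k})$, so that $\sum_{a,k}\rho_{ak}\le D_\cT$. Define
\[
B_j=\Big\{c\in\F^M:\ \sum_mc_mx_{j,m}\in V_{\cT,\Sigma_j}\Big\}.
\]
If $c\in B_i$ and $i<j$, then
\[
\sum_mc_mx_{j,m}=G_{\Sigma_{j-1}}\cdots G_{\Sigma_i}\sum_mc_mx_{i,m}\in\widehat S_{\Sigma_{j-1}}.
\]
Hence $c\mapsto\sum_mc_mx_{j,m}$ embeds $B_j\cap\sum_{i<j}B_i$ into $\widehat S_{\Sigma_{j-1}}\cap V_{\cT,\Sigma_j}$. It follows that
\[
\Delta_\cT=\sum_j\dim B_j=\dim\sum_jB_j+\sum_{j=2}^K\dim\Big(B_j\cap\sum_{i<j}B_i\Big)\le M+\sum_{j=2}^K\rho_{\Sigma_{j-1}\Sigma_j}.
\]
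The array $(\rho_{ak})$ is independent of $\Sigma$. Each ordered pair of distinct letters is consecutive in $\Sigma$ with probability $1/K$. Taking expectations gives the bound.
\end{proof}

\begin{proof}[Proof for (R)]
Here the functions do not preserve linear combinations, so we let the servers search over all possible inputs. For an order $\tau$ and a tuple $U\in(\F^L)^M$, define $y_{j,m}$ and $Y_j$ as we defined $x_{j,m}$ and $X_j$, with $(\tau,U)$ in place of $(\Sigma,W_{1:M})$. Call $(\tau,U)$ \emph{regular} if all $(K+1)M$ vectors $y_{j,m}$ are independent. Let
\[
\Theta(\tau)=\max_{U:\ (\tau,U)\text{ regular}}\ \sum_{j=1}^K\dim(V_\cT\cap Y_j),
\]
where an empty maximum is zero. W.h.p., $\Delta_\cT\le\Theta(\Sigma)$. The array $\Theta$ is a function of $(\widetilde Q_\cT,F_{1:K})$, so privacy gives
\begin{equation}\label{e:swap}
\E\Delta_\cT\le\frac1{K!}\sum_\tau\E\,\Theta(\tau)+o(1).
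\end{equation}

Let $\cI_k$ and $O_k$ refer to the scheme itself. Let $V_k$ be the span of all its barred queries to $F_k$, and put $\Omega=\sum_k(V_k+O_k)$. Fix the transcript and a pair $(\tau,U)$. Continue with the $KM$ queries that evaluate the order $\tau$ on $U$, level by level. Call one of them a \emph{coincidence} if it is fresh but its barred answer lies in the span of $\Omega$ and the earlier barred answers.

Given the past, a coincidence has probability $O(q^{-L})$. So more than $M$ coincidences occur with probability $O(q^{-(M+1)L})$. There are only $K!\,q^{ML}$ pairs $(\tau,U)$. Hence w.h.p.\ every pair has at most $M$ coincidences, and we assume this from now on.

Take a regular pair. Let $\nu_j$ be the number of queries at level $j$ that are not fresh, and let $r_j=\dim(\Omega\cap Y_j)$. Put $\nu=\sum_{j\le K}\nu_j$ and $r=\sum_{j\le K+1}r_j$. The new answers raise the dimension of $\Omega$ by at least $KM-\nu-M$. The $Y_j$ are independent and have total dimension $(K+1)M$, so
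\begin{equation}\label{e:r}
r\le\dim\Big(\Omega\cap\sum_jY_j\Big)\le2M+\nu .
\end{equation}

The vectors $c\in\F^M$ with $\sum_mc_my_{j,m}^{\otimes d}\in\cI_{\tau_j}$ form a space of dimension $\nu_j$. Each such $c$ satisfies $\sum_mc_my_{j,m}\in V_{\tau_j}$. Applying $G_{\tau_j}$ to the tensor also gives $\sum_mc_my_{j+1,m}\in O_{\tau_j}$. By regularity,
\[
\dim(Y_j\cap V_{\tau_j})\ge\nu_j,\qquad\dim(Y_{j+1}\cap O_{\tau_j})\ge\nu_j .
\]
In particular, $\nu_1\le r_1$ and $\nu_K\le r_{K+1}$. For $2\le j\le K$, both $Y_j\cap O_{\tau_{j-1}}$ and $Y_j\cap V_{\tau_j}$ lie in $\Omega\cap Y_j$, so
\[
\nu_{j-1}+\nu_j\le r_j+\dim(O_{\tau_{j-1}}\cap V_{\tau_j}).
\]
Adding these inequalities gives $2\nu\le r+R(\tau)$, where $R(\tau)=\sum_{j=2}^K\dim(O_{\tau_{j-1}}\cap V_{\tau_j})$. With \eqref{e:r}, this yields $r\le4M+R(\tau)$. Since $V_\cT\subseteq\Omega$, we obtain $\Theta(\tau)\le4M+R(\tau)$.

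Finally, the $O_a$ are independent w.h.p. In that case the average of $R(\tau)$ over $\tau$ is
\[
\frac1K\sum_{a\ne k}\dim(O_a\cap V_k)\le\frac1K\sum_k\dim V_k\le\frac DK .
\]
Substituting in \eqref{e:swap} completes the proof.
\end{proof}

\subsection{The Cost of Hidden Interpolation}

We use the splitting theorem of Lovitz and Petrov. A finite multiset of nonzero vectors is \emph{connected} if it cannot be divided into two nonempty parts with independent spans. Every such multiset is a disjoint union of connected components, whose spans are independent.

\begin{lemma}[{\cite[Theorem 4]{LP}, with equal factors}]\label{l:split}
Let $d,n\ge2$, and let $y_1,\dots,y_n$ be nonzero vectors, over any field, whose span has dimension $r$. If $\{y_1^{\otimes d},\dots,y_n^{\otimes d}\}$ is connected, then its span has dimension at least $d(r-1)+1$.
\end{lemma}

The following lemma puts no restriction on how many points a server receives, or on the dependencies among them.

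\begin{lemma}\label{l:geom}
Let $N>dT$. Let $x_1,\dots,x_M$ be independent vectors with span $X$. Let $\cQ_1,\dots,\cQ_N$ be lists of vectors, with union $\cQ$ and total length $D$. Write $U_\cT$ for the span of the lists indexed by $\cT$. Suppose that
\begin{itemize}
\item[(i)] each $x_m^{\otimes d}$ lies in the span of $\{y^{\otimes d}:y\in\cQ\}$;
\item[(ii)] $U_\cT\cap X=0$ whenever $|\cT|\le T$.
\end{itemize}
Then (a) $D\ge\frac{dN}{N-dT+d-1}\,M$, and (b) if $T=1$, then $D\ge\gamma M$.
\end{lemma}

The hypotheses are rank conditions, so we may extend scalars to an infinite field. By (i), a form of degree $d$ that vanishes on $\cQ$ vanishes at every $x_m$. The proofs divide by linear forms that vanish on $X$, in the spirit of Castelnuovo's hyperplane section argument.

\begin{proof}[Proof of (a)]
Divide the indices of the $dT-d+1$ longest lists into a set $\cT_1$ of size $T$ and sets $\cT_2,\dots,\cT_d$ of size $T-1$. Let $\cQ^*$ consist of the points of $\cQ$ that lie in no $U_{\cT_i}$. Then $|\cQ^*|\le D(N-dT+d-1)/N$, so it suffices to prove $|\cQ^*|\ge dM$.

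By (ii), there are linear forms $\lambda_{i,m}$ that vanish on $U_{\cT_i}$, equal $1$ at $x_m$, and vanish at $x_{m'}$ for $m'\ne m$. Next, let $i\ge2$. If a point of $\cQ_n$ lies in $X+U_{\cT_i}$, then (ii) for $\cT_i\cup\{n\}$ shows that it lies in $U_{\cT_i}$. So $\cQ^*$ avoids $X+U_{\cT_i}$. As the field is infinite, some linear form $z_i$ vanishes on $X+U_{\cT_i}$ and at no point of $\cQ^*$.

We claim that the $dM$ forms
\[
\lambda_{1,m}\cdots\lambda_{i,m}\,z_{i+1}\cdots z_d,\qquad i\in[1:d],\ m\in[1:M],
\]
are independent as functions on $\cQ^*$. Suppose that a nontrivial combination vanishes there, and choose a nonzero coefficient $c_{i,m}$ with $i$ maximal. Divide the combination by $z_{i+1}\cdots z_d$ and multiply it by $\lambda_{i+1,m}\cdots\lambda_{d,m}$. The result is a form of degree $d$ that still vanishes on $\cQ^*$. For every $i'$, each of its terms has a factor that vanishes on $U_{\cT_{i'}}$. So it vanishes on all of $\cQ$. Its value at $x_m$ is $c_{i,m}\ne0$, which contradicts (i).
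\end{proof}

\begin{proof}[Proof of (b)]
Delete redundant points until the tensors $y^{\otimes d}$, $y\in\cQ$, are independent. Decompose the multiset formed by them and the $x_m^{\otimes d}$ into connected components. Each $x_m^{\otimes d}$ is spanned by the tensors from $\cQ$ in its own component, so each component satisfies (i) and (ii). The desired inequality is additive. We may therefore assume that there is one component and that $M\ge1$.

The span $H$ of $\cQ$ contains $X$, as one sees by applying (i) to $d$th powers of linear forms. Write $\dim H=M+g$ and $D=dM+e$. By (ii), we have $g\ge1$, and each list spans a space of dimension at most $g$. Lemma~\ref{l:split} gives $D\ge d(M+g-1)+1$, that is,
\begin{equation}\label{e:one}
e\ge d(g-1)+1\ge1 .
\end{equation}

We need a second inequality. Let $\cQ_1$ and $\cQ_2$ be the two longest lists. Choose $\lambda_{1,m}$ and $\lambda_{2,m}$ as in (a), now for the sets $\{1\}$ and $\{2\}$. Choose a linear form $z$ that vanishes on $X$ and at no point of $\cQ$. Let $h$ range over a basis of the linear forms on $H$ that vanish on $\cQ_1\cup\cQ_2$. This basis has at least $M-g$ elements. Consider the forms
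\[
h\,z^{d-1}\qquad\text{and}\qquad\lambda_{1,m}\lambda_{2,m}^{\,i-1}z^{d-i},\quad i\in[2:d],\ m\in[1:M].
\]
There are at least $dM-g$ of them, and all vanish on $\cQ_1\cup\cQ_2$.

They are also independent on $\cQ$. Suppose that a vanishing combination involves the second family, and take a nonzero coefficient $c_{i,m}$ with $i$ maximal. Divide by $z^{d-i}$ and multiply by $\lambda_{2,m}^{d-i}$. The result vanishes on $\cQ$ and equals $c_{i,m}$ at $x_m$, which contradicts (i). A vanishing combination of the first family alone is trivial, because $\cQ$ spans $H$.

It follows that $D-|\cQ_1|-|\cQ_2|\ge dM-g$, and hence $2D/N\le e+g$. Using $N\le d(p+1)$ and \eqref{e:one}, we get
\begin{equation}\label{e:two}
\frac{2D}{p+1}\le d(e+g)\le(d+1)e+d-1 .
\end{equation}
Suppose that $M\ge pe+1$. Then $D\ge(dp+1)e+d$, and \eqref{e:two} rearranges to
\[
(e-1)(d-1)(p-1)+2\le0,
\]
which is impossible. Hence $M\le pe$, and $D\ge(d+1/p)M$.
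\end{proof}

\subsection{Proof of the Converse for $N>dT$}

Let $\kappa$ be the constant in part (a) of Lemma~\ref{l:geom}, or in part (b) when $T=1$. Work on the event of Lemma~\ref{l:interp}. For each $j\le K$, put
\[
Z_j=\sum_{|\cT|=T}(V_{\cT,\Sigma_j}\cap X_j).
\]
Choose $M-\dim Z_j$ of the vectors $x_{j,m}$ that span a complement of $Z_j$ in $X_j$. These vectors and the barred queries to $F_{\Sigma_j}$ satisfy (i) and (ii). So $F_{\Sigma_j}$ is queried at least $\kappa(M-\dim Z_j)$ times. Summing over $j$ and taking expectations, we obtain
\[
D\ge\kappa\Big(KM-\sum_{|\cT|=T}\E\Delta_\cT\Big)-o(1).
\]
Apply Lemma~\ref{l:overlap} and let $L\to\infty$. In both models,
\[
\frac DM\ge\kappa K-\kappa\binom NT\Big(4+\frac{D}{KM}\Big).
\]
If $D/M\le\kappa K$, this gives
\[
\frac DM\ge\kappa K-\kappa(\kappa+4)\binom NT,
\]
and otherwise the last bound is trivial. This proves the converse of Theorem~\ref{t:coll}(a) and the lower bound in \eqref{e:rand}.

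For (H) with $T=1$, the sharper estimate in Lemma~\ref{l:overlap} and $\sum_nD_{\{n\}}=D$ give $D/M\ge\gamma\big(K-N-D/(KM)\big)$. The same reasoning yields $D/M\ge\gamma(K-N)-\gamma^2$. This completes the proof of Theorem~\ref{t:above}. \qed

\subsection{Proof of the Converse for $N\le dT$}

Divide the servers into $N'=\lceil N/T\rceil$ groups of size at most $T$. Then $2\le N'\le d$. On the event of Lemma~\ref{l:interp}, each $x_{j,m}$ with $j\le K$ lies in $V_{\cT,\Sigma_j}$ for some group $\cT$. Otherwise we could choose, for each group, a linear form that vanishes on $V_{\cT,\Sigma_j}$ but not at $x_{j,m}$. Their product, with one factor repeated to reach degree $d$, would contradict \eqref{e:interp}.

Let $K>N'$, and put $\ell=\lceil K/N'\rceil\ge2$ and $b=N'\ell-K+1$. Mark positions
\[
1=t_0<t_1<\cdots<t_{N'}=K,
\]
with $b$ consecutive differences equal to $\ell-1$ and the other $N'-b$ equal to $\ell$. This is possible because $N'\ell-b=K-1$. Exactly $b$ pairs of marked positions are at distance $\ell-1$, and all other pairs are at distance at least $\ell$.

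There are more marked positions than groups. So for every $m$, there are a group $\cT$ and marked positions $i<j$ with $x_{i,m}\in V_{\cT,\Sigma_i}$ and $x_{j,m}\in V_{\cT,\Sigma_j}$. Sum Lemma~\ref{l:window} over the groups and the marked pairs, and let $L\to\infty$. Since the $D_\cT$ add up to $D$, we get
\[
M\le D\left(\frac{b}{(K)_\ell}+\frac{\binom{N'+1}2}{(K)_{\ell+1}}\right).
\]
Equivalently,
\[
\frac DM\ \ge\ \frac{(K)_\ell}{\,b+\binom{N'+1}2/(K-\ell)\,}.
\]
For $T=1$, this is the converse of Theorem~\ref{t:below}. As $K\to\infty$, we have $\log(K)_\ell=(K/N')\log K+O(K)$, which gives Theorem~\ref{t:coll}(b). \qed

\section{Conclusion and Discussion}\label{s:end}

For polynomial functions of degree $d\ge2$ over a field with at least $2N$ elements, the order of a long composition can be hidden at constant rate exactly when $N>dT$. For invertible functions and non-colluding servers, we found the cost per input up to an additive constant above this threshold, and up to a factor $1+O(1/K)$ below it. The following questions are not settled here.
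\begin{itemize}
\item Theorem~\ref{t:above} does not give the exact capacity for a given $K$.
\item For $T\ge2$ and $d\nmid N-1$, the bounds in Theorem~\ref{t:coll}(a) differ. We also do not determine the exponent in Theorem~\ref{t:coll}(b) for $T\ge2$.
\item The tree scheme needs uniform roots, so it does not apply to the random model. In that model, we have proved only the converse below the threshold.
\item Our converses let $L$ grow first. The cost when the number of queries may depend on $L$ is a separate problem.
\end{itemize}

\end{document}
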